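# Nash Equilibrium Seeking for General Linear Systems with Self-Enforcing Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a selfish agent in a Nash equilibrium seeking scheme wants to reject its own disturbance. In a Cournot market of linear systems it may not, because it can profit from its rivals' lagging reaction to an oscillation. The strategy-updating rules that exclude this profit are characterized, and their optimal response time is determined among linear time-invariant rules shared by identical agents. For $N$ nonminimum-phase agents with strictly convex production costs, the incentive constraint raises the optimal time from order $\ln N$ to order $\ln^2N$. The sharp constant is found for a class of plants that includes all those with real zeros. If $N$ is only an upper bound on the number of agents, the optimal time has order $N^\gamma$, where $\gamma\in(1/2,1]$ is an explicit function of the cost curvature.

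**Index Terms**—aggregative games, disturbance rejection, incentive compatibility, Nash equilibrium seeking, performance limitations.

## I. Introduction

Nash equilibrium (NE) seeking is increasingly studied for players whose strategies are outputs of physical systems, such as generators in an electricity market. These systems are exposed to disturbances. Cai *et al.* [1] treated aggregative games of general linear systems by combining proportional-integral gradient feedback with a local disturbance observer. Internal models have also been designed for multi-integrator agents [2], linear agents in network games [3], uncertain nonlinear agents [4] and data-driven controllers [5]. For agents that observe one another's outputs without communicating, a sufficient small-gain condition was obtained in [6]. Passivity, the main tool of [1], has since been related to regret [7] and to necessary conditions for stable learning [8].

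The rejection schemes above assume that every agent runs its compensator. However, the game is noncooperative and the compensator is private. An agent that disconnects it makes its own output oscillate about the NE, and its rivals react with a lag. If the price is then high whenever its output is high, the agent may earn more than at the NE. This raises two questions. When is disturbance rejection in each agent's own interest? How much convergence speed must be given up to make it so?

The closest earlier work concerns the exploitation of learning players. Schipper [9] found a Cournot duopoly in which the optimal strategy against myopic best reply is a cycle. Deng *et al.* [10] showed that some no-regret learners concede more than the Stackelberg value, whereas no-swap-regret learners do not. Tang *et al.* [11] used sinusoids at a rival's probing frequency to shift the limit of extremum seeking. These works do not consider the restrictions that a physical plant places on a rule. We know of no earlier bound on the speed that such a plant must give up to avoid exploitation.

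We answer both questions for the Cournot game of [1] with identical plants. A rule is called *self-enforcing* if no agent gains by leaving a sinusoidal disturbance uncompensated. Let $\xi\ge0$ be the ratio of the quadratic cost coefficient to the price slope, and let $D=\sum_k1/z_k$, where the $z_k$ are the plant's zeros in the open right half-plane. There are three contributions.

1) A rule is self-enforcing exactly when a circle condition holds, and exactly when no bounded deviation beats the Stackelberg value. Passive agents meet this condition in markets of every size. The double-integrator design of [1] is stable for every size, but violates the condition with 201 agents.

2) For $D>0$, the optimal response time of a market with $n$ agents has the following orders.

| Known to the designer | Stability only | Self-enforcing |
|---|---|---|
| $n=N$, with $\xi>0$ | $\Theta(\ln N)$ | $\Theta(\ln^2N)$ |
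| $n=N$, with $\xi=0$ | $\Theta(\ln N)$ | $\Theta(N)$ |
| $n\le N$ | $O(\sqrt N)$ | $\Theta(N^\gamma)$ |

The exponent is

$$\gamma=\frac{\pi}{2\left(\pi-\arcsin\frac1{1+2\xi}\right)}.\tag{1}$$

The self-enforcing bounds are matched by gradient feedback. For $D=0$, self-enforcing rules can be arbitrarily fast.

3) Under an explicit sector condition on the zeros, which real zeros always satisfy, the self-enforcing time in the first row is asymptotic to $4D\ln^2N/(\pi^2\ln(1+2\xi))$.

The criterion in 1) follows the ideas of the frequency test in periodic control [12] and of the positive-definiteness test for price manipulation [13]. The main results are 2) and 3). Their proofs use Poisson integrals as in [14], an ideal cutoff in the style of Bode [15], and the conformal mapping approach to gain margins [16]. The last approach also explains square-root acceleration in optimization [17].

Section II collects the analytic tools, and Section III states the problem. Section IV proves the results, Section V works out two examples, and Section VI concludes.

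## II. Preliminaries

Notations: $\mathbb C_+$ is the open right half-plane, and $\overline{\mathbb C}_+$ is its closure including $\infty$. $\mathcal A$ is the set of functions analytic near $\overline{\mathbb C}_+$ and real on the positive axis. $RH_\infty$ consists of its rational members. We write $(a)_+=\max\{a,0\}$. Integrals in $\omega$ without limits run over the real line, with transfer functions evaluated at $j\omega$.

### A. Positive Real Functions

A function is *positive real* if it is analytic with nonnegative real part in $\mathbb C_+$ and is real on the positive axis. This standard notion is stronger than the condition on poles quoted in [1]. The Schwarz–Pick lemma at $s$ and $\bar s$ shows that a nonzero positive real $f$ satisfies

$$|\arg f(s)|\le|\arg s|.\tag{2}$$

For $f\in\mathcal A$ and $z\in\mathbb C_+$, the Poisson formula is

$$\operatorname{Re}f(z)=\frac1\pi\int\frac{\operatorname{Re}z}{|j\omega-z|^2}\operatorname{Re}f\,d\omega.\tag{3}$$

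With $\ln|f|$ in place of $\operatorname{Re}f$, it holds with "$\le$", and with equality if $f$ has no zeros.

Let $\{z_k\}\subset\mathbb C_+$ be a finite multiset closed under conjugation. Put

$$\Pi(s)=\prod_k\frac{z_k-s}{\bar z_k+s},\qquad D=\sum_k\frac1{z_k}.\tag{4}$$

Then $\Pi(0)=1$ and $\Pi'(0)=-2D$.

**Lemma 1.** Suppose that $D>0$, $c>0$, $f$ is positive real, and $f-c$ vanishes on $\{z_k\}$, counting multiplicity. Then $xf(x)\le(1+o(1))c/D$ as $x\downarrow0$, uniformly in $f$.

**Proof.** The function $(f-c)/(f+c)$ is bounded by one and divisible by $\Pi$, so its modulus is at most $|\Pi|$. Hence $f(x)\le c(1+|\Pi(x)|)/(1-|\Pi(x)|)$. Expand $\Pi$ at zero. ∎

### B. Step Responses

For $h\in\mathcal A$ with $h(0)=1$, the integral of the squared error of its unit step response is

$$E(h)=\frac1{2\pi}\int\frac{|1-h|^2}{\omega^2}\,d\omega.$$

**Lemma 2.** Let $\psi(a)=a-1-\ln a\ge0$. Then:

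1) $|1-h(x)|^2\le xE(h)/2$ for $x>0$;

2) $E(h)\le-h'(0)$ if $|h|\le1$;

3) $E(h)\ge\frac1{2\pi}\int\psi(|h|^2)\,\omega^{-2}d\omega$.

**Proof.** The step error has Laplace transform $(1-h(s))/s$, so 1) is the Cauchy–Schwarz inequality.

Apply (3) to $1-h$ at $x>0$, divide by $x$, and let $x\downarrow0$. Since $1-\operatorname{Re}h=O(\omega^2)$ near zero, dominated convergence gives $-h'(0)=\frac1\pi\int(1-\operatorname{Re}h)\omega^{-2}d\omega$. Therefore

$$E(h)=-h'(0)+\frac1{2\pi}\int\frac{|h|^2-1}{\omega^2}\,d\omega,$$

which proves 2). The same limit in the inequality for $\ln|h|$ gives $h'(0)\le\frac1{2\pi}\int\ln|h|^2\,\omega^{-2}d\omega$, which proves 3). ∎

### C. Aggregative Games

Consider the Cournot game of [1] with $n\ge2$ players and a common quadratic cost coefficient. After dropping constants and dividing by the price slope, the costs are

$$J_i=\xi y_i^2+\sigma y_i-b_iy_i,\qquad\sigma=\sum_{k=1}^ny_k,$$

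where $\xi\ge0$ and $b_i\in\mathbb R$ is private. Put $\tau=1/(1+2\xi)$. The negative gradient is $e_i=b_i-\sigma-y_i/\tau$. The game is strongly monotone, and its NE is

$$y_i^*=\tau(b_i-\sigma^*),\qquad\sigma^*=\frac{\tau}{1+n\tau}\sum_kb_k.\tag{5}$$

## III. Problem Formulation

Each agent is a controllable and observable single-input single-output system

$$\dot x_i=Ax_i+B(u_i+d_i),\qquad y_i=Cx_i.$$

The disturbance $d_i$ comes from a private exosystem. As in [1], a local observer supplies an estimate $\hat d_i$ whose error obeys an autonomous, exponentially stable equation.

Fix $K$ such that $A-BK$ is Hurwitz, and let $P(s)=C(sI-A+BK)^{-1}B$. Assume $P(0)\ne0$, which is necessary for holding a nonzero constant output. From now on, $\{z_k\}$ in (4) is the multiset of zeros of $P$ in $\mathbb C_+$. It does not depend on $K$.

A *rule* has the form $u_i=u_i^0-\hat d_i$. Here $u_i^0$ is produced from $(x_i,b_i,\sigma)$ by a finite-dimensional, proper, linear time-invariant controller common to all agents. Its order is arbitrary, and it may depend on the plant, on $\xi$ and on $N$.

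The difference between two agents' states evolves under the local closed loop, so we require this loop to be internally stable. Then $u_i^0+Kx_i$ is a stable function of $(b_i,\sigma)$, and up to decaying terms

$$y_i=F(s)b_i-T(s)\sigma,\qquad F,T\in\mathcal P:=P\cdot RH_\infty.\tag{6}$$

Conversely, any such pair is realized by $u_i^0=-Kx_i+(F/P)b_i-(T/P)\sigma$. If $F=T$, the agent needs only its own state and gradient, because $b_i-\sigma=e_i+y_i/\tau$. The perfect-information rule of [1] has

$$F=T=\left(\frac1g+\frac1\tau\right)^{-1},\qquad g=\left(k_P+\frac{k_I}{s}\right)P.\tag{7}$$

**Definition 1.** A rule is *admissible for size $n$* if $F(0)=T(0)=\tau$ and neither $1+nT$ nor $1+(n-1)T$ vanishes in $\overline{\mathbb C}_+$.

By (5) and (6), the conditions on $F(0)$, $T(0)$ and $1+nT$ say exactly that the market is exponentially stable and reaches the NE for every $b$. The last condition says that the other agents remain stable when one agent holds its output fixed.

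**Definition 2.** An admissible rule is *self-enforcing for size $n$* if, for every sinusoidal $d_i$ of positive frequency, an agent that alone omits $-\hat d_i$ has long-run average cost at least $J_i(y^*)$.

To measure speed, start the market at rest with exact observers and apply $b$ at time zero. The *response time* is

$$R_n=\sup_{b\ne0}\frac{1}{\|y^*\|^2}\int_0^\infty\|y(t)-y^*\|^2dt.$$

Split $y^*$ into its components orthogonal and parallel to $\mathbf 1_n$. By (5) and (6), they are tracked through the respective filters

$$h_d=\frac F\tau,\qquad h_c=\frac{1+n\tau}{1+nT}\,h_d.\tag{8}$$

Thus $R_n=\max\{E(h_d),E(h_c)\}$. When $F=T$,

$$1-h_c=\frac{1-h_d}{1+nT}.\tag{9}$$

Let $R^{\rm ad}_N$ and $R^{\rm se}_N$ be the infima of $R_N$ over admissible and self-enforcing rules for size $N$, respectively. Let $R^{\rm ad}_{\le N}$ and $R^{\rm se}_{\le N}$ be the infima of $\max_{2\le n\le N}R_n$ when one rule must have the respective property for all these sizes. For comparison, an agent that is told $y_i^*$ has optimal response time $2D$ [18].

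**Remark 1.** The lower bounds below concern the class (6). They do not cover agent-specific rules, nonlinear or time-varying rules, or protocols that exchange private costs.

## IV. Main Results

We first turn self-enforcement into a restriction on the values of $T$. The response time is then optimized for a known and for an unknown number of agents.

### A. Criterion for Self-Enforcement

For an admissible rule, define

$$H=\frac1{1+(n-1)T},\qquad\Gamma(\omega)=\xi+\operatorname{Re}H(j\omega),$$

$$\Delta=\{w\in\mathbb C:\ \xi|1+w|^2+\operatorname{Re}(1+w)<0\}.$$

For $\xi>0$, $\Delta$ is the open disk with diameter $(-1-1/\xi,-1)$. For $\xi=0$, it is the half-plane $\operatorname{Re}w<-1$.

The *Stackelberg cost* of an agent is its least steady-state cost over constant outputs, when its rivals settle at their equilibrium response.

**Theorem 1.** For a rule admissible for size $n$, the following are equivalent:

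1) the rule is self-enforcing;

2) $\Gamma(\omega)\ge0$ for all $\omega$;

3) $(n-1)T(s)\notin\Delta$ for all $s\in\overline{\mathbb C}_+$;

4) no bounded output trajectory gives a deviating agent an average cost whose lower limit is below its Stackelberg cost.

**Proof.** Since $H\in RH_\infty$, the minimum principle for $\xi+\operatorname{Re}H$ shows that 2) and 3) are equivalent.

Let agent $i$ produce $y_i^*+v(t)$ with $v$ bounded, while the others follow the rule. Up to exponentially decaying terms, $\sigma=\sigma^*+Hv$, and (5) gives

$$J_i=J_i(y^*)+y_i^*(Hv-v)+v(\xi v+Hv).\tag{10}$$

A constant $v$ therefore costs

$$\bar J(v)=J_i(y^*)+y_i^*(H(0)-1)v+\Gamma(0)v^2,$$

and the Stackelberg cost is $\min\bar J$. If $v$ approaches a constant $v_1$ plus a sinusoid of amplitude $\alpha$ and frequency $\omega$, its average cost is

$$\bar J(v_1)+\tfrac12\alpha^2\Gamma(\omega).\tag{11}$$

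Omitting $-\hat d_i$ adds a term $Wd_i$ to (6). Here $W$ is the plant transfer function divided by the local return difference, so $W\not\equiv0$. In steady state, $v=Wd_i/(H(1+nT))$. Thus $v_1=0$, and $\alpha\neq0$ at all but finitely many frequencies. By (11) and continuity, 1) and 2) are equivalent.

The agent can also add a sinusoid to its Stackelberg output whenever $P(j\omega)\ne0$. So (11) shows that 4) implies 2).

Finally, let $\bar v$ be the mean of $v$ on $[0,t]$, and put $v_0=(v-\bar v)\mathbf 1_{[0,t]}$. The filter $H$ is the identity plus an exponentially decaying kernel. Hence $\int_0^tHv_0=O(1)$ and $\int_0^tv_0H\bar v=O(1)$. From (10), causality and Parseval's identity,

$$\int_0^tJ_i=t\bar J(\bar v)+\frac1{2\pi}\int\Gamma\,|\hat v_0|^2d\omega+O(1),$$

where $\hat v_0$ is the Fourier transform of $v_0$. Thus 2) implies 4). ∎

**Corollary 1.** Fix a rule with $F(0)=T(0)=\tau$.

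1) If $T$ is positive real, the rule is self-enforcing for every size. This applies to (7) when $g$ is positive real.

2) If $P$ has relative degree at least two, or a zero in $\mathbb C_+$, the rule is self-enforcing for only finitely many sizes.

**Proof.** In 1), $\operatorname{Re}(1+mT)\ge1$ for all $m\ge1$, which gives admissibility and $\Gamma\ge0$.

In 2), suppose first that $T(s)\sim as^{-k}$ at infinity with $k\ge2$. The function $as^{-k}$ takes every nonreal value on $\mathbb C_+$, so $as_0^{-k}\in\Delta$ for some $s_0\in\mathbb C_+$. Then $mT(m^{1/k}s_0)\in\Delta$ for large $m$. If instead $T$ vanishes in $\mathbb C_+$, its image contains a disk about zero. Again $mT(\mathbb C_+)$ meets $\Delta$ for large $m$. ∎

**Remark 2.** Every admissible rule concedes the same Stackelberg cost, because $H(0)=1/(1+(n-1)\tau)$. Statement 4) is therefore the strongest possible guarantee on a deviator's long-run cost.

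### B. Strategy-updating Rule with a Known Number of Agents

All our designs use one basic filter. Call a function *regular* if it is analytic near the closed unit disk and real on $[-1,1]$.

**Lemma 3.** For each $\varepsilon>0$, there are $q\in\mathcal P$ and $\delta>0$ such that

$$q(0)=1,\qquad0<-q'(0)\le2D+\varepsilon,\qquad|q(j\omega)|\le|1+j\delta\omega|^{-1}.$$

If $G$ is regular, $G(1)=1$ and $|G|\le1$ on the unit disk, then $E(G(q))\le(2D+\varepsilon)G'(1)$.

**Proof.** Let $r\ge1$ be the relative degree of $P$, and let $\pm j\omega_l$ be its imaginary zeros, with multiplicity. For small $\delta$, take

$$q(s)=\frac{\Pi(s)}{(1+\delta s)^r}\prod_l\frac{s^2+\omega_l^2}{s^2+\delta s+\omega_l^2}.$$

Then $q/P\in RH_\infty$, and the listed properties hold. The last claim follows from Lemma 2, part 2). ∎

We take $T=p(q)$, where $p$ is regular, $p(0)=0$ and $p(1)=\tau$. Such a design can be made finite-dimensional with arbitrarily small loss. Indeed, the Taylor polynomials of $p(\zeta)$, corrected by multiples of $\zeta$, give real polynomials $p_l$ with the same values at $0$ and $1$. They converge to $p$ near the closed disk, and $p_l(q)\in\mathcal P$. If $mp$ avoids a closed set on the closed disk, so does $mp_l$ for large $l$. In each design, $h_d$ and $h_c$ have the form $G(q)$, and the quotients $(1-G)/(1-\zeta)$ converge uniformly under this approximation. Since $E(q)<\infty$, the response times converge too.

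**Theorem 2.** Suppose $D>0$, and let $N\to\infty$.

1) $R^{\rm ad}_N=\Theta(\ln N)$.

2) If $\xi>0$, then $R^{\rm se}_N=\Theta(\ln^2N)$. Put $c=\ln(1+2\xi)$. If $c|\operatorname{Im}z_k|<2\pi\operatorname{Re}z_k$ for every $k$, then

$$\lim_{N\to\infty}\frac{R^{\rm se}_N}{\ln^2N}=\frac{4D}{\pi^2c}.$$

**Proof.** Fix $\varepsilon\in(0,1)$. Constants $C_\varepsilon$ may change between lines, but do not depend on $N$ or on the rule. There are four steps.

*1) Lower bound for admissible rules.* For $a>0$, we have $\psi(a)\ge-1-\ln a$ and $\varepsilon\psi(a)\ge\ln a-C_\varepsilon$. As $\psi\ge0$,

$$\psi(|h_d|^2)+\varepsilon\psi(|h_c|^2)\ge\big(2\ln|h_c/h_d|-C_\varepsilon\big)_+.$$

Lemma 2 and (8) give

$$(1+\varepsilon)R_N\ge\frac1\pi\int\big(\ln N-C_\varepsilon-\ln|1+NT|\big)_+\frac{d\omega}{\omega^2}.\tag{12}$$

The function $1+NT$ has no zeros and equals one at $z_1$. So the Poisson mean of $\ln|1+NT|$ at $z_1$ is zero. That Poisson kernel is at most a constant times $\omega^{-2}$, and (12) yields $R_N=\Omega(\ln N)$.

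*2) Upper bound for admissible rules.* Put $\ell=\ln(1+N\tau)$, and define $p$ by

$$1+Np(\zeta)=\exp\frac{\ell\zeta}{2-\zeta}.$$

On the closed disk, the real part of $\zeta/(2-\zeta)$ lies in $[-1/3,1]$. Hence $|1+Np|\ge e^{-\ell/3}>1/(N-1)$ for $N\ge3$. Neither $1+Np$ nor $1+(N-1)p$ can then vanish.

Choose $F=\tau e^{-\ell}q(1+NT)$. This gives $h_c=q$ and $h_d=G(q)$ with $G=e^{-\ell}\zeta(1+Np)$. Since $|G|\le1$ and $G'(1)=1+2\ell$, Lemma 3 gives $R_N=O(\ln N)$.

*3) Lower bound for self-enforcing rules.* Let $\xi>0$ and put

$$V=e^c+2\xi(N-1)T.$$

Condition 3) of Theorem 1 says that $|V|\ge1$ on $\overline{\mathbb C}_+$. Thus $f=\ln V$, with $f(\infty)=c$, is positive real. Write $\phi(\omega)=\operatorname{Re}f(j\omega)\ge0$. The identity

$$1+NT=\frac{N}{2\xi(N-1)}\left(V-1-\frac{2\xi}N\right)\tag{13}$$

shows that $|1+NT|\le(1+2/\xi)|V|$. So (12) gives, with $\lambda=\ln N-C_\varepsilon$,

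$$(1+\varepsilon)R_N\ge\frac1\pi\int\frac{(\lambda-\phi)_+}{\omega^2}\,d\omega.\tag{14}$$

We claim that there are $\eta,\mu>0$, independent of $N$ and of the rule, such that

$$\frac1\pi\int_{-\eta}^{\eta}\phi\,d\omega\le\mu.\tag{15}$$

For arbitrary zeros, this follows with $\eta=1$ from (3) and $\operatorname{Re}f(z_1)=c$.

Under the sector condition, any $\mu>c/D$ can be used. Indeed, $f(z_k)\in c+2\pi j\mathbb Z$, so (2) forces $f(z_k)=c$. Then $f-c$ vanishes at $z_k$ to the same order as $T$. By (3) and Lemma 1,

$$\frac1\pi\int_{-x^2}^{x^2}\phi\,d\omega\le(1+x^2)\,xf(x)\le(1+o(1))\frac cD\qquad(x\downarrow0).$$

It suffices to take $\eta=x^2$ with $x$ small.

Now put $\omega_0=\pi\mu/(2\lambda)$, which is less than $\eta$ for large $N$. At every frequency,

$$\frac{(\lambda-\phi)_+}{\omega^2}+\frac{\phi}{\omega_0^2}\ge\lambda\min\{\omega^{-2},\omega_0^{-2}\}.$$

Integrating over $[-\eta,\eta]$ and using (14) and (15), we obtain

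$$(1+\varepsilon)R_N\ge\frac{4\lambda}{\pi\omega_0}-\frac{2\lambda}{\pi\eta}-\frac\mu{\omega_0^2}=\frac{4\lambda^2}{\pi^2\mu}-\frac{2\lambda}{\pi\eta}.$$

This proves $R_N^{\rm se}=\Omega(\ln^2N)$. Under the sector condition, let $N\to\infty$, and then $\varepsilon\downarrow0$ and $\mu\downarrow c/D$, to obtain the stated constant as a lower bound.

*4) Upper bound for self-enforcing rules.* This step needs no sector condition. Put $\ell=\ln(e^c+2\xi(N-1)\tau)$ and $\kappa=\tan(\pi c/(2\ell))$. Define

$$w(\zeta)=\kappa\left(\varepsilon+(1-\varepsilon)\frac{1+\zeta}{1-\zeta}\right),\qquad\Phi=\frac{2\ell}\pi\arctan w.$$

On the disk, $\operatorname{Re}w\ge\varepsilon\kappa$. The identity $\arctan w=\pi/2-\arctan(1/w)$ shows that $\Phi$ is regular, with

$$\Phi(0)=c,\qquad\Phi(1)=\ell,\qquad\Phi'(1)=\frac{\ell}{\pi(1-\varepsilon)\kappa}\le\frac{2\ell^2}{(1-\varepsilon)\pi^2c}.$$

Moreover,

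$$\operatorname{Re}\arctan w=\tfrac12\arg\big(1-|w|^2+2j\operatorname{Re}w\big)\ge\arctan(\operatorname{Re}w).$$

By concavity of the real arctangent, $\varepsilon c\le\operatorname{Re}\Phi\le\ell$. The same formula gives $\operatorname{Re}\Phi\ge\ell/2$ wherever $|w|\ge1$.

Take $p=(e^\Phi-e^c)/(2\xi(N-1))$ and $F=T=p(q)$. Since $|e^\Phi|\ge e^{\varepsilon c}>1$, the function $(N-1)p$ avoids $\overline\Delta$, which contains $-1$. By (13), for large $N$,

$$|1+Np|\ge|e^\Phi|/C_\varepsilon.\tag{16}$$

The rule is therefore admissible and self-enforcing. Since $1-h_d=(1-e^{\Phi(q)-\ell})/(1-e^{c-\ell})$, Lemma 3 gives

$$E(h_d)\le(1+o(1))\frac{2(2D+\varepsilon)\ell^2}{(1-\varepsilon)\pi^2c}.$$

It remains to bound $E(h_c)$ using (9) and (16). Frequencies with $|w(q)|\ge1$ contribute at most $C_\varepsilon e^{-\ell}E(h_d)$. At the other frequencies, the definition of $w$ gives $|1-q|\ge(1-\varepsilon)\kappa$ once $\kappa\le1$. As $|1-q(j\omega)|=O(|\omega|)$, they satisfy $|\omega|\ge1/(C_\varepsilon\ell)$. Also $|1-h_c|\le C_\varepsilon$, so they contribute $O(\ell)$.

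Thus $E(h_c)=O(\ell)$. Since $\ell\sim\ln N$ and $\varepsilon$ is arbitrary, the proof is complete. ∎

**Remark 3.** The two logarithms have separate sources. By (15), a loop gain of order $N$ can be maintained only over a bandwidth of order $1/\ln N$. Attenuating by a factor $N$ beyond that bandwidth then causes a delay of order $\ln N$ divided by the bandwidth.

### C. Strategy-updating Rule with an Unknown Number of Agents

Suppose now that the rule is fixed before the number of participants is known. Then $T$ must avoid all the sets $\Delta/m$ with $1\le m\le N-1$. They are inscribed in one cone about the negative axis, whose half-angle is $\beta=\arcsin\tau$. The exponent (1) is $\gamma=\pi/(2(\pi-\beta))$.

**Theorem 3.** There are constants $k_1,k_2>0$, depending only on $\xi$, such that

$$k_1DN^\gamma\le R^{\rm se}_{\le N}\le k_2DN^\gamma.$$

The upper bound holds for all $N\ge2$, and the lower bound for all sufficiently large $N$. If $\xi=0$, the same bounds, with $\gamma=1$, hold for $R^{\rm se}_N$. In contrast, $R^{\rm ad}_{\le N}=O(\sqrt N)$.

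**Proof.** *1) Lower bound.* We may assume $D>0$. The image of $\Delta$ under $w\mapsto(1+\tau)/w$ is the disk with center $-1$ and radius $\tau$. By Theorem 1, $Y=(1+\tau)/T$ therefore avoids the disks

$$|Y+m|<m\tau,\qquad m=1,\dots,N-1.\tag{17}$$

Put $Z=Y+1/\tau$ and $\Lambda=N-1-1/\tau$, which is positive for large $N$. For $0<t\le\Lambda$, the disk $|Z+t|<t\tau$ lies in the disk (17) with $m=\lceil t+1/\tau\rceil$. So $Z$ avoids all these disks.

Consider

$$G=1+\frac\Lambda Z=1+\frac{\Lambda T}{1+\tau+T/\tau}.$$

We claim that $G$ avoids the open sector $|\arg(-G)|<\beta$ on $\mathbb C_+$. Otherwise, write $Z=-\varrho e^{j\chi}$. From $\Lambda/(-Z)=1-G$ we get $|\chi|<\beta$ and $\varrho<\Lambda\cos\chi$. Then $t=\varrho/\cos\chi$ satisfies $t<\Lambda$ and $|Z+t|=t|\sin\chi|<t\tau$, a contradiction.

By the open mapping theorem, the nonconstant rational function $G$ also avoids the closure of this sector, including $0$ and $\infty$. Hence $G^\gamma$ is positive real, and $G^\gamma-1$ vanishes on $\{z_k\}$ with multiplicity. Lemma 1 gives $G(x)^\gamma\le2/(Dx)$ for all $x>0$ below a threshold depending only on the plant.

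For large $N$, take

$$x=\frac3D\left(\frac{N\tau}6\right)^{-\gamma}.$$

If $T(x)\ge\tau/2$, then $G(x)\ge\Lambda\tau/5\ge N\tau/6$, contradicting the last bound. Thus $T(x)<\tau/2$, and

$$\frac{1+NT(x)}{1+N\tau}<\frac35.$$

By (8) with $n=N$, the numbers $h_d(x)$ and $h_c(x)$ cannot both lie in $[3/4,5/4]$. Lemma 2, part 1), yields

$$R_N\ge\frac1{8x}=\frac D{24}\left(\frac{N\tau}6\right)^\gamma.$$

When $\xi=0$, the disks (17) are nested, so self-enforcement for size $N$ alone suffices for this argument.

*2) Upper bound.* Put $\theta=1/\gamma\in[1,2)$. For a constant $a>0$ chosen below, define

$$M=\left(1+\frac{N\tau}a\right)^\gamma,\qquad\rho=1-\frac1M,\qquad w=\frac1{1-\rho\zeta},\qquad p=\frac aN(w^\theta-1).$$

Then $p$ is regular, $p(0)=0$ and $p(1)=\tau$. On the closed disk, $\operatorname{Re}w>1/2$ and $|w|\le M$. We choose $a$, depending only on $\xi$, so that

$$mp\notin\overline\Delta\quad\text{and}\quad|1+mp|\ge\tau/2\qquad(1\le m\le N).\tag{18}$$

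If $\xi=0$, then $\theta=1$, and $a=1$ gives $\operatorname{Re}(1+mp)>1/2$.

If $\xi>0$, put $w_0=\pi^{1/(\theta-1)}$ and $a=1/(2w_0^\theta+2)$. Where $|w|\le w_0$, we have $|mp|\le1/2$, which implies (18). Where $|w|>w_0$, the bound $|\arg w|\le\pi/2-1/(2|w|)$ gives

$$|\arg(w^\theta-1)|\le\frac{\theta\pi}2-\frac\theta{2|w|}+\frac\pi{2|w|^\theta}<\pi-\beta.$$

So $mp$ lies outside the closed cone containing $\overline\Delta$. Its distance from $-1$ is at least $\sin\beta=\tau$, and (18) follows again.

Take $F=T=p(q)$. By (18), this rule is self-enforcing for all $2\le n\le N$. We have

$$1-h_d=\frac{1-(w(q)/M)^\theta}{1-M^{-\theta}}.$$

The function $(w/M)^\theta$ is bounded by one and has derivative $\theta\rho M$ at $\zeta=1$. Lemma 3, (9) and (18) give

$$R_n\le\frac{4\theta M(2D+\varepsilon)}{\tau^2(1-M^{-\theta})^2}\le\frac{k_2}2(2D+\varepsilon)N^\gamma.$$

Now let $\varepsilon\downarrow0$.

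*3) Admissible rules.* Fix $q$, and use the same design with $\theta=2$, $a=1/2$ and $M=\sqrt{1+2N\tau}$. For $1\le n\le N$ and $k=n/(2N)$, the function $1+np=1-k+kw^2$ does not vanish, since $\operatorname{Re}w>0$. So the rule is admissible for all the required sizes.

Put $v=1-\rho q$ and $\alpha^2=k/(1-k)$. Then

$$1-h_c=\frac{M\rho(1-q)(Mv+1)}{(M^2-1)(1-k)(v^2+\alpha^2)},$$

and the same formula with $k=0$ gives $1-h_d$. Since $|Mv+1|\le2M|v|$, both are bounded in modulus by a constant times

$$|1-q|\left(|v+j\alpha|^{-1}+|v-j\alpha|^{-1}\right).$$

On a small fixed interval about $\omega=0$, we have $\operatorname{Re}v\ge1/M$, and $|1-q|/|\omega|$ is bounded. Also $d(\operatorname{Im}v)/d\omega$ is bounded below by a positive constant there, because $q'(0)<0$. This interval contributes $O\big(\int(M^{-2}+t^2)^{-1}dt\big)=O(M)$ to $E$. Outside it, $\operatorname{Re}v\ge1-|q|$ is bounded away from zero, so the contribution is $O(1)$. Thus $R_n=O(\sqrt N)$, uniformly in $n$. ∎

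**Remark 4.** If $D=0$, Theorem 3 gives $R^{\rm se}_{\le N}=0$ for every $N$. High relative degree makes each fixed rule fail eventually, but retuning repairs it with no loss of speed. Zeros in $\mathbb C_+$ cause a loss that no rule of the form (6) avoids.

## V. Examples

The following examples are computed from closed-form expressions.

### A. Network of Double-integrator Agents

Take $n$ copies of the second agent in the double-integrator example of [1], with the gains used there. After normalization, $\xi=1$ and $g=(6s+1)/(s(s^2+10s+1))$. Then $H=Q_0/Q_{n-1}$, where

$$Q_m(s)=s^3+10s^2+(19+6m)s+3+m.$$

Every $Q_m$ is Hurwitz, since $10(19+6m)>3+m$. So the rule is admissible for every size. For $n=6$,

$$|Q_5(j\omega)|^2\,\Gamma(\omega)=2\omega^6+34\omega^4+3062\omega^2+88>0,$$

and the rule is self-enforcing. For $n=201$,

$$\Gamma(30)=1+\operatorname{Re}\frac{-8997-26430j}{-8797+9570j}=-\frac{4816382}{168972109}<0.$$

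By (11), an agent disturbed at 30 rad/s gains by disconnecting its compensator. This holds for arbitrarily small disturbances, and the gain grows with the square of the amplitude.

### B. Generation Systems in Electricity Markets

A linearized hydraulic turbine [19] with a first-order gate actuator has transfer function

$$P(s)=\frac{1-T_ws}{(1+T_ws/2)(1+T_es)},$$

so $D$ equals the water starting time $T_w$. Let $\xi=1/2$. For a known number of units, Theorem 2 gives

$$R_N^{\rm se}\sim\frac{4T_w}{\pi^2\ln2}\ln^2N\approx0.585\,T_w\ln^2N.$$

If up to $N$ units may participate, then $\beta=\pi/6$, and the optimal time has order $T_wN^{3/5}$. With constant marginal costs, it has order $T_wN$ even when the number of units is known.

## VI. Conclusion

A rule can reach the NE in markets of every size and still reward an agent for leaving its disturbance uncompensated. A circle condition describes exactly when this reward is absent. For nonminimum-phase agents with strictly convex costs, meeting the condition squares the logarithmic order of the response time when the market size is known. When only a bound on the size is known, it forces the power law with exponent (1).

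Three problems remain open.

1) The sharp constants are not determined in Theorem 3, or in Theorem 2 for zeros outside the stated sector.

2) The effect of the consensus estimator of [1] on the incentive to reject disturbances has not been analyzed.

3) Agent-specific, nonlinear or time-varying rules may obey different limits.
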